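# Network Flows, Integer Solutions and Hardness in Dynamic Inventory Models with Fixed Lead Times

Claude

*Autonomous unpublished manuscript*

**Abstract:** El Agizy proved that the single-item stochastic inventory problem with finitely many scenarios is a network flow problem, and hence has an integer optimum. We determine exactly how far both conclusions extend among systems with several stocks, a bill of materials and fixed lead times. The scenario tree, the integer demands and bounds, and the separable convex costs with integer breakpoints are arbitrary. Consider a connected system whose deterministic problem always has integer optima, as is automatic for a single product. It has a network representation on every tree if and only if its matrix has rank one and the lags at each stock differ by at most one period. It always has integer optima if and only if each stock meets at most two "channels," or the rank is two and the same lag condition holds. For every other such system, held fixed, optimal solutions can have any denominator and the integer problem is NP-hard.

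## Introduction

This paper has two aims. One is to identify the inventory systems for which the conclusions of El Agizy's theorem [1] remain true. The other is to show that whenever uncertainty destroys integrality, it also makes the integer problem NP-hard. Ref. 1 treats one item ordered without delivery lag, with shortages either backlogged or covered by emergency purchases. It reduces the stochastic program to a network flow problem and deduces that an integer optimum exists.

The closest later results are those of Chen, Dawande and Janakiraman [2], who proved integrality for assembly systems and for a two-product capacitated model, and of Bo, Dawande, Janakiraman and McCormick [3], who showed that it fails for stochastic distribution systems. Conditions for total unimodularity of general stochastic programs are studied in Refs. 4 and 5. We know of no earlier classification of the inventory systems themselves.

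Our systems consist of stocks and activities. An activity withdraws its inputs when it is started and delivers its outputs after a fixed lead time. Purchases, shipments, assembly, disassembly and disposal are all of this form. Activities with equal or opposite effects that cannot overtake one another are grouped into channels. Apart from one family of rank two, a system with deterministic integer optima keeps them under uncertainty exactly when no stock meets three channels. For one item with several suppliers this gives three regimes:

1. If the lead times lie in one pair of consecutive integers, the problem is a network flow problem.
2. If two such pairs are needed, it has no network representation on some trees, but it is the dual of a network flow problem.
3. If three or more pairs are needed, the integer problem is NP-hard.

The next section formulates the program, proves the positive and then the negative results, and collects them in one theorem. The constructions behind the negative results are in the Appendix.

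The negative results use bounds that depend on the scenario and are written in binary. They do not exclude integer optima or special reformulations under particular cost assumptions. Capacities shared by several activities, which occur in the two-product model of Ref. 2, are not treated.

## Dynamic inventory model

### • *Stochastic program*

A *system* consists of finite sets $I$ of stocks and $J$ of activities, an integer matrix $B=(B_{ij})$ with no zero row or column, and integer lead times $L_j\ge0$. We take $L_j=0$ if column $j$ has no positive entry. Activity $j$ *meets* stock $i$ if $B_{ij}\neq0$. Its *lag* there is

$$\ell_{ij}=L_j\ \text{ if } B_{ij}>0,\qquad \ell_{ij}=0\ \text{ if } B_{ij}<0 .$$

The system is *connected* if the bipartite graph of the relation "meets" is connected. A general system splits into connected systems that do not interact.

Uncertainty is described by a finite rooted scenario tree with $N$ nodes and node probabilities $P_n>0$. The parent of $n$ is $n^-$, and its ancestor $\ell$ periods earlier is $n^{(\ell)}$. At node $n$ the integer net demands $d_i(n)$ are observed and the activity levels $x_j(n)\ge0$ are then chosen. The program is

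$$\min\ \sum_n P_n\Big[\sum_jF_{jn}(x_j(n))+\sum_iG_{in}(s_i(n))\Big]\tag{1}$$

subject to

$$s_i(n)=s_i(n^-)+\sum_jB_{ij}\,x_j\big(n^{(\ell_{ij})}\big)-d_i(n).\tag{2}$$

Terms referring to nodes above the root are zero, and initial stocks are included in $d$. Each cost is convex and piecewise linear with finitely many breakpoints, all integers. It may equal $+\infty$ beyond an integer lower or upper bound. Leaves need not have equal depth, since idle periods can be appended.

The model of Ref. 1 without back orders has $B=(1\ \ 1)$. Its regular order precedes the demand and so has lead time 1 in our timing, while its emergency purchase has lead time 0. The model with back orders has only the first of these activities.

A system is *integral* if every instance of (1) that has an optimal solution has an integer one. It is *deterministically integral* if this holds whenever the tree is a path. In a single-product system each column has at most one $+1$, at most one $-1$ and no other nonzero entry. Such a system is deterministically integral, because on a path (2) is a set of flow conservation equations.

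A *network representation* on a given tree is a directed graph with one arc for each variable, and possibly further arcs, such that the real solutions of (2) with $d=0$ are exactly the restrictions of its circulations. Demands merely shift the stock variables by integers. Thus a representation turns (1) into a convex-cost circulation problem with integer breakpoints, and a system that has one on every tree is integral.

### • *Directions and channels*

Two activities have the same *direction* if their columns are equal or opposite. For each direction $\alpha$ choose one of the two signs of its column as a representative $B^\alpha$. If column $j$ equals $\sigma_jB^\alpha$, we call $\sigma_jx_j$ the *signed level* and $\lambda_j=\sigma_jL_j$ the *signed lead time*. A stock is *positive* or *negative* for $\alpha$ according to the sign of $B^\alpha_i$. Then

$$\ell_{ij}=\max(\lambda_j,0)\ \text{ at positive stocks},\qquad \ell_{ij}=\max(-\lambda_j,0)\ \text{ at negative stocks}.\tag{3}$$

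If some $\lambda_j>0$, a positive stock exists, and if some $\lambda_j<0$, a negative stock exists. Reversing the representative changes the sign of every $\lambda_j$ in the direction.

A *channel* is a set of activities of one direction whose signed lead times lie in a pair $\{\lambda,\lambda+1\}$. We partition each direction into as few channels as possible. A greedy scan shows that this number equals the largest number of its signed lead times that are pairwise at least 2 apart. The system is *synchronized* if, at each stock, any two lags differ by at most 1.

The two conditions that govern integrality are the following.

> **(I)** Every stock meets at most two channels.
>
> **(II)** The system is synchronized and $B$ has rank two.

*Throughout Propositions 1–8 the system is connected and deterministically integral.* The second assumption is obviously necessary for integrality.

### • *Tests and probes*

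A *test* is a scenario tree with zero demands on which levels may have either sign and some variables are confined to intervals with integer ends, usually to the point 0. Levels that are not mentioned are fixed at zero.

If we confine all levels to $[-M,M]$ and then add the integer $M$ to each, the stocks move by integers. We obtain an instance of (1) whose costs vanish within the bounds. Hence, in an integral system, *a test with a unique solution has an integer solution*. In a deterministically integral system this is true for tests on a path.

To *run* a direction is to start one of its activities at some signed level. To *wait* is to add $1+\max_jL_j$ idle periods.

Let $\varphi$ be a linear form in the levels used up to node $n$. A *probe* for $\varphi$ is a new path hung from $n$, with some variables fixed at zero, that has two properties:

- Whatever the earlier levels are, these requirements determine the levels on the path uniquely, as integer combinations of the earlier ones.
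- Some stock on the path then equals $\pm\varphi$.

If a probe exists, $\varphi$ is *observable* at $n$, and we can *impose* $\varphi=0$ by fixing that stock at zero. A probe is a separate scenario, so its activities do not affect other branches.

**Proposition 1**
*The matrix $B$ is totally unimodular.*

*Proof*
Suppose a square submatrix $B'$ has $|\det B'|\ge2$. Then $B'z=v$ has a noninteger solution for some integer $v$. Start the activities of $B'$ in the first period, wait, and fix the stocks of $B'$ at $v$. This is a test on a path whose only solution is not integer. ∎

We use the Heller–Tompkins criterion [6, §19.3]. A $0,\pm1$ matrix with at most two nonzeros in each row is totally unimodular if and only if its columns can be multiplied by $\pm1$ so that every row with two nonzeros has one of each sign.

Let $Z_\alpha(n)$ be the sum of the signed levels of direction $\alpha$ at $n$ and its ancestors. Suppose that there are at least two directions and that no stock meets three. Choose the representatives according to the criterion, and form a graph $\Gamma$ as follows.

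- The directions are vertices, and a stock meeting two directions is an edge between them.
- A stock meeting only one direction joins it to an extra vertex $0$, with $Z_0=0$. This vertex is present only if such a stock exists.

When demands are zero and nothing is in transit, a stock joining $\alpha$ and $\beta$ equals $\pm(Z_\alpha-Z_\beta)$.

**Proposition 2**
*Under these suppositions $\Gamma$ has $1+\operatorname{rank}B\ge3$ vertices, and every difference $Z_\alpha-Z_\beta$ is observable at every node.*

*Proof*
The graph is connected, and it stays connected when $0$ is deleted. The representatives are the columns of its edge–vertex incidence matrix other than column $0$, which gives the rank. If there were only two vertices, both would be directions and their columns would be opposite, which is impossible.

Take a path $\alpha=\nu_0,\nu_1,\dots,\nu_r=\beta$ in $\Gamma$ whose interior avoids $0$. On the probe, run $\nu_1,\dots,\nu_{r-1}$, wait, and fix the stocks of the first $r-1$ edges at zero. This makes each interior $Z_{\nu_h}$ equal to $Z_\alpha$. The stock of the last edge is then $\pm(Z_\alpha-Z_\beta)$. ∎

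### • *Systems with integer solutions*

In a synchronized system let $\ell_i$ be the least lag at stock $i$, and put

$$Y_i(m)=\sum_\alpha B_i^\alpha Z_\alpha(m^-)+\sum_{j:\ \ell_{ij}=\ell_i}B_{ij}x_j(m).\tag{4}$$

Summing (2) shows that $s_i(n)$ equals $Y_i(n^{(\ell_i)})$ minus the cumulative demand. Here $Y_i$ is zero above the root.

**Proposition 3**
*If the system is synchronized and $B$ has rank one, it has a network representation on every tree.*

*Proof*
By Proposition 1 there is a single direction, and its column has entries $\pm1$. Let $J^+$ and $J^-$ be the sets of activities with least lag at the positive and at the negative stocks. Take either set to be $J$ if there is no stock of that sign. By (3) and (4), with zero demand each stock variable is zero or is, up to sign, one of the quantities

$$Y^\pm(m)=Z(m^-)+\sum_{j\in J^\pm}\sigma_jx_j(m).$$

For each node $m$ take a directed path $v_1v_2v_3v_4$ whose arcs carry $Y^+(m)$, $Z(m)$ and $Y^-(m)$. For each activity add an arc carrying $\sigma_jx_j(m)$. Its head is $v_1$ if $j\in J^+$ and $v_2$ otherwise. Its tail is $v_4$ if $j\in J^-$ and $v_3$ otherwise. Call this graph $H(m)$. When a flow $Z(m^-)$ enters at $v_1$ and leaves at $v_4$, conservation is equivalent to the definitions of $Y^\pm(m)$ and $Z(m)$.

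Insert the graphs $H(n)$ of all children $n$ of $m$, in series, into the arc carrying $Z(m)$. Leave the terminals of the root graph unattached, so that its entering flow is zero. Subdivide the arcs $Y^\pm(m)$ to provide one arc for each stock variable that copies them, and use pendant arcs for variables that are identically zero. Reversing arcs corrects the signs. ∎

This is a slight extension of the theorem of Ref. 1, in the form without reduction of variables that is attributed there to Veinott.

**Proposition 4**
*Under (I), program (1) minimizes a sum of convex functions of potential differences on a graph with $|J|N+1$ vertices, and the system is integral.*

*Proof*
Form the matrix having one copy of $B^\alpha$ for each channel of each direction $\alpha$. It is totally unimodular and has at most two nonzeros in each row. Sign its columns $B^C$ by the Heller–Tompkins criterion, and measure $\sigma_j$ relative to $B^C$ for $j\in C$.

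List the activities $j_1,\dots,j_r$ of channel $C$ by nondecreasing lead time. Define potentials by

$$\pi(C,n,0)=\pi(C,n^-,r),\qquad \pi(C,n,h)=\pi(C,n,h-1)+\sigma_{j_h}x_{j_h}(n)\quad(1\le h\le r).$$

All potentials above the root are identified with one potential fixed at zero. This is an invertible change of variables, and each level is a difference of two potentials.

If $C$ meets stock $i$, then by (3) its lags there are either all zero or equal to its lead times. So for some $h$ and $\ell$, the first $h$ activities have lag $\ell$ and the rest have lag $\ell+1$. The cumulative contribution of $C$ to $s_i(n)$ is therefore $B^C_i\,\pi(C,n^{(\ell)},h)$. At most two channels contribute, and if there are two their signs are opposite. Each stock is thus a difference of two potentials plus an integer.

Given an optimal solution, replace every potential $\pi$ by $\lfloor\pi+\theta\rfloor$, using a single $\theta$ uniform on $[0,1)$. Every level and stock is rounded to its floor or ceiling and keeps its mean. The bounds are preserved. The expected cost is unchanged, because costs are affine between consecutive integers. Some outcome is therefore an integer optimum. ∎

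A problem of this form is the dual of a minimum-cost flow problem and can be solved by flow algorithms [7]. The proof used only the total unimodularity of $B$. Under (I), that property is therefore equivalent to deterministic integrality.

The ingredients of this proof have precedents. Fukuda [8] exploited consecutive lead times. Cumulative variables underlie the $L^\natural$-convexity results for lost sales [9], serial systems [10] and dual sourcing [11]. Rounding with a common threshold is standard [12].

**Proposition 5**
*Under (II), no stock meets three directions, and the system is integral.*

*Proof*
Suppose stock $i$ meets three directions, signed so that their entries in row $i$ are 1. Since the rank is two, a row independent of row $i$ takes three distinct values on them, namely $-1,0,1$. This gives a minor $\pm2$, contrary to Proposition 1.

Hence $\Gamma$ is defined and has three vertices. Name them $\alpha,\beta,\gamma$ so that $\alpha$ and $\beta$ are adjacent directions. Put $w=(Z_\alpha-Z_\gamma,\ Z_\beta-Z_\gamma)$, and call $w_1$, $w_2$ and $w_1-w_2$ the *state forms*. At a node $n$ let $z=(w(n^-),x(n))$. The following are integer linear forms in $z$:

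- the state forms of $w(n^-)$ and of $w(n)$;
- the levels $x_j(n)$;
- the quantities $Y_i(n)$ of (4).

Let $K$ be the matrix having these forms as rows.

We claim that $z$ is integer whenever $|J|+2$ independent rows of $K$ take integer values at $z$. Build a test on a path: run $\alpha$ and $\beta$ at levels $w_1$ and $w_2$, wait, start the levels $x$, and wait again. Up to sign, the old state forms appear on this path as two levels and a stock joining $\alpha$ and $\beta$. Each $x_j$ and $Y_i$ also appears as a variable. Fix those that are among the chosen rows at their values.

If exactly one new state form is chosen, continue the path by its probe and fix its value. If two are chosen, all three are integers at $z$, and we fix all final stocks at their values, which determines the new state. In every case the test has a unique solution, the one given by $z$. Deterministic integrality proves the claim.

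Now take an optimal solution, with vectors $z^*(n)$. By the claim, the polytope

$$\{z:\ \lfloor Kz^*(n)\rfloor\le Kz\le\lceil Kz^*(n)\rceil\}$$

has integer vertices. So $z^*(n)$ is the mean of a distribution $\mu_n$ on its integer points.

The lines on which a state form is an integer triangulate the plane. For real $w$, the integer points whose three state forms are roundings of those of $w$ are the vertices of the smallest cell containing $w$. They are affinely independent, so only one distribution on them has mean $w$. Consequently, for each child $n'$ of $n$, the law of the new state under $\mu_n$ equals the law of the old state under $\mu_{n'}$.

Draw from $\mu_n$ at the root, where the old state is zero. Proceed down the tree, drawing from each $\mu_n$ conditionally on the state reached at the parent. The result is an integer solution of (2) in which every level and stock is rounded to its floor or ceiling and keeps its mean. As before, some outcome is optimal. ∎

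This gluing is related to the piecewise-linearity argument used for two products in Ref. 2, and to the 3-sums of Seymour [13].

### • *Systems without integer solutions*

The negative results rest on one device: branching scenarios can force an order to be placed in batches of any prescribed size. We say that the system has a *multiplier* if for each integer $p\ge1$ one can construct, in time polynomial in $p$, a test with $O(p)$ nodes and the following properties.

1. At the root a single activity, independent of $p$, is started at a signed level $y$.
2. The solutions of the test are parametrized freely by $y$ and one later signed level $q$. Every level is an integer combination of $y$ and $q$.
3. Some stock equals $\pm y\pm pq$.

**Proposition 6**
*Suppose the system has a multiplier. For every $p$ there is an instance with $O(p)$ nodes whose only feasible solution has a level with denominator $p$. Deciding whether an instance of this fixed system has an integer feasible solution is NP-hard.*

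*Proof*
Fix $y=0$ and fix the stock of property 3 at 1. The only solution has $q=\pm1/p$, and the shift by $M$ preserves the denominator.

For hardness, take a 3-SAT formula with $v$ variables and three distinct variables in each clause. Let $r_1,\dots,r_v$ be the first $v$ primes. An integer $y$ encodes an assignment if $y\bmod r_h\in\{0,1\}$ for each $h$. Join the following multiplier tests at their roots, so that they share $y$ while each has its own $q$.

- For variable $h$, take $p=r_h$ and require $0\le y\pm pq\le1$.
- For each clause, let $p$ be the product of its three primes, and let $a$ be the residue modulo $p$ that encodes its falsifying assignment. Require $a+1\le y\pm pq\le a+p-1$.

By the Chinese remainder theorem, an integer solution exists exactly when the formula is satisfiable. The tree has polynomial size because $r_v=O(v\log v)$. A rational linear system with an integer solution has one of polynomial encoding length [6, §17.1]. Thus an $M$ with polynomially many digits converts the test into an equivalent instance of (1). ∎

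Encoding assignments by residues is due to Stockmeyer and Meyer [14]. A related encoding has been used for general two-stage integer programs [15].

**Proposition 7**
*If neither (I) nor (II) holds, the system has a multiplier.*

The proof is given in the Appendix.

**Proposition 8**
*If the system has a network representation on every tree, it is synchronized and $B$ has rank one.*

*Proof*
The system is integral, so (I) or (II) holds by Propositions 6 and 7. In either case no stock meets three directions. Assuming the conclusion false, we construct a test with five free parameters in which nine variables equal, up to sign,

$$y_h,\qquad y_h+u,\qquad y_h+v\qquad(h=1,2,3).\tag{5}$$

Suppose first that there are at least two directions. Choose a direction $\alpha$ and two other vertices $\gamma,\delta$ of $\Gamma$. At least two of the three are directions, and running two of them makes $u=Z_\alpha-Z_\gamma$ and $v=Z_\alpha-Z_\delta$ arbitrary. Give the current node three children, and run $\alpha$ at level $y_h$ in child $h$. Proposition 2 supplies probes for the remaining forms in (5).

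Otherwise there is one direction, and some stock $k$ has $\ell_{kf}\ge\ell_{ke}+2$ for two activities $e,f$. Run the direction at level $u$ and wait. Start $f$ at signed level $v-u$. In each of three children start $e$ at signed level $y_h$, and then wait. On branch $h$, stock $k$ equals $\pm(y_h+u)$ when $e$ takes effect and $\pm(y_h+v)$ at the end.

The values (5) range over exactly the potential differences on the edges of $K_{3,3}$, with potentials $y_1,y_2,y_3$ on one side and $0,-u,-v$ on the other. In a network representation for this tree, delete the arcs fixed at zero and contract all remaining arcs except these nine. The circulations of the resulting graph are the potential differences of $K_{3,3}$, so it is an abstract dual of $K_{3,3}$. This contradicts Whitney's theorem that only planar graphs have abstract duals [16]. ∎

### • *Classification*

**Theorem**
*Let the system be connected and deterministically integral.*

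*(a) It has a network representation on every scenario tree if and only if it is synchronized and $B$ has rank one.*

*(b) It is integral if and only if (I) or (II) holds. In that case an integer optimum of a solvable instance with rational data can be found in polynomial time. Under (I) the program is the dual of a minimum-cost flow problem.*

*(c) If neither condition holds, every positive integer occurs as a denominator in the unique optimal solution of some instance, and the integer problem for this fixed system is NP-hard.*

*Proof*
Part (a) is Propositions 3 and 8. Parts (b) and (c) follow from Propositions 4–7, except for the time bound. For that, solve (1) as a linear program and confine every variable between the floor and ceiling of its optimal value. The cost is affine on the resulting polytope. Each vertex is the unique optimum of some linear cost, and so is integer when the system is integral. An optimal vertex can be found in polynomial time. ∎

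Table 1 lists some consequences. All of its systems are deterministically integral: the assembly systems by the remark after Proposition 4, and the others because they have a single product.

**Table 1** Classification of some standard systems.

| System | Network on every tree | Integer problem |
|---|---|---|
| One stock, purchase lead times within $\{\lambda,\lambda+1\}$ | yes | integral |
| One stock, purchase lead times $\{0,\lambda\}$ or $\{0,1,\lambda,\lambda+1\}$, $\lambda\ge2$ | no | integral by (I) |
| One stock, three purchase lead times pairwise at least 2 apart | no | NP-hard |
| Serial or assembly system with at least two stocks, unit coefficients and any lead times, with or without emergency purchase of the end item | no | integral by (I) |
| Two stocks, each with a supplier, shipments both ways, all lead times 1 | no | integral by (II) |
| The same, with one supplier's lead time raised to 2 | no | NP-hard |
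| One supplier, one warehouse and two retailers, any lead times | no | NP-hard |

The last row strengthens the failure of integrality found in Ref. 3 to NP-hardness, for the class of data allowed in (1).

Ref. 1 closes with the remark that its network formulation also covers delivery lags. With back orders, the first row confirms this. Without back orders, a lag of $\ell\ge1$ periods gives lead times $\{0,\ell+1\}$. By the second row there is then, in general, no network representation in our sense. Integrality survives because the program is the dual of a flow problem.

## Summary

Among connected, deterministically integral systems with fixed lead times, the network representation of Ref. 1 extends precisely to the synchronized systems of rank one. Its integrality conclusion extends precisely to the systems with at most two channels at each stock and the synchronized systems of rank two. In each remaining system, branching scenarios can enforce arbitrary batch sizes. Unless P = NP, the systems in this class whose integer problem is solvable in polynomial time are therefore exactly those for which linear programming already solves it.

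## Appendix

We prove Proposition 7. Each construction starts $y$, waits, starts $q$, and then uses $O(p)$ further nodes, probes included. Every further level is determined by a requirement in which it has coefficient $\pm1$, so it is an integer combination of $y$ and $q$. All levels are signed levels. In Cases 1–5 each operation is followed by a wait unless its timing is specified.

### • *Three directions at one stock*

*Case 1.* Let stock $i$ meet directions $1,2,3$, signed to have entry 1 in row $i$. By total unimodularity, each row restricted to these columns is, up to sign, a $0,1$ vector. On the plane $Z_1+Z_2+Z_3=0$, a nonconstant row equals $\pm Z_h$, where $h$ is the position of the entry that differs from the other two. Call such a stock of type $h$. The three columns are distinct, so at least two types occur. Number the directions so that types 2 and 3 occur.

The form $Z_1+Z_3$ is observable: run direction 2, wait, fix stock $i$ at zero, and read a stock of type 2.

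Begin with $Z_3=y$ and $Z_2=q$. In each round, first run direction 1 and impose $Z_1+Z_3=0$. Then run direction 3, wait, and fix stock $i$ at zero. A round replaces $Z_3$ by $Z_3-q$. After $p$ rounds a stock of type 3 equals $\pm(y-pq)$.

### • *Several directions, at most two at each stock*

The graph $\Gamma$ is now defined, and we use Proposition 2 to impose and read differences.

*Case 2. Activities $e,f$ of one direction $\alpha$ satisfy $\ell_{kf}\ge\ell_{ke}+2$ at some stock $k$.* Let $\gamma$ be the other end of $k$, let $\delta$ be a third vertex, and let $\eta\in\{\gamma,\delta\}$. Write $a$ for the current value of $Z_\alpha$.

Start $f$ in period $t$ and impose $Z_\alpha=Z_\eta$ there, so that its level is $Z_\eta-a$. Start $e$ in period $t+1$ and fix stock $k$ at zero in period $t+1+\ell_{ke}$. At that time $f$ has not reached $k$, so the level of $e$ is $Z_\gamma-a$. The new value of $Z_\alpha$ is $Z_\gamma+Z_\eta-a$.

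A round performs this operation with $\eta=\delta$ and then with $\eta=\gamma$, which adds $Z_\gamma-Z_\delta$ to $Z_\alpha$. Begin with $Z_\alpha=y$, and run one of $\gamma,\delta$ that is a direction at level $q$. After $p$ rounds, the difference between $\alpha$ and the other of these two vertices is $y\pm pq$.

*Reflections.* Suppose Case 2 does not apply. Since (I) fails, some direction $\alpha$ has signed lead times $\lambda'\ge\lambda+2$. By (3), either $\lambda'\ge2$ or $\lambda\le-2$ would give Case 2. Hence $\lambda'=1$ and $\lambda=-1$, and all lags of $\alpha$ are 0 or 1. Take a positive stock $k$ and a negative stock $k'$ of $\alpha$, with other ends $\beta$ and $\gamma$.

To *reflect* is to start these two activities in the same period and fix $k$ and $k'$ at zero in that period. Each of the two stocks has then been reached by just one of the activities, a different one for each. The two levels are therefore $Z_\beta-Z_\alpha$ and $Z_\gamma-Z_\alpha$, and the effect is

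$$Z_\alpha\ \longmapsto\ Z_\beta+Z_\gamma-Z_\alpha .\tag{6}$$

Orders of $\beta$ or $\gamma$ count in (6) only if they have reached $k$ or $k'$, respectively. The operation is symmetric in $(k,\beta)$ and $(k',\gamma)$.

We claim that $\beta\ne\gamma$ for every choice of $k$ and $k'$.

- Suppose $\beta=\gamma$ is a direction. Run it at level $u$ and reflect, so that $Z_\alpha=2u$. Continue the path by the probe for $Z_\alpha-Z_\delta=2u$, where $\delta$ is a third vertex.
- Suppose $\beta=\gamma=0$. Take a direction $\delta$ adjacent to $\alpha$. Run both, wait, and fix a stock joining them at zero, so that $Z_\alpha=Z_\delta=u$. After a reflection and a wait, this stock equals $\pm2u$.

In either case, fixing the last stock at 1 gives a test on a path whose only solution has $u=\pm\frac12$. This contradicts deterministic integrality and proves the claim.

*Case 3. The graph $\Gamma$ has a fourth vertex $\delta$.* By symmetry assume that $\gamma$ is a direction. A round has four operations: run $\gamma$ imposing $Z_\gamma=Z_\delta$; reflect; run $\gamma$ imposing $Z_\gamma=Z_\beta$; reflect. By (6) it adds $Z_\beta-Z_\delta$ to $Z_\alpha$. Begin and end as in Case 2, with $\beta$ in place of $\gamma$.

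If there is no fourth vertex, $B$ has rank two. Since (II) fails, some stock has two lags differing by at least 2. They belong to different directions because Case 2 is excluded. This leaves two cases.

*Case 4. Some such stock meets $\alpha$.* By symmetry take it to be $k$. Then $\beta$ has an activity $g$ with $\ell_{kg}\ge2$. Keep $Z_\gamma=0$ and write $(Z_\alpha,Z_\beta)=(a,b)$.

A round first reflects, which gives $(b-a,\,b)$. It then starts $g$ in a period $t-1$, imposing $Z_\beta=Z_\alpha$ there, and reflects in period $t$. Since $g$ has not reached $k$, this reflection uses the old value $b$. The result is $(a,\,b-a)$. Beginning with $b=y$ and $a=q$, we have $Z_\beta-Z_\gamma=y-pq$ after $p$ rounds.

*Case 5. No such stock meets $\alpha$.* By symmetry there are a stock $i$ joining $\beta$ and $\gamma$ and activities $g\in\beta$, $h\in\gamma$ with $\ell_{ig}\ge\ell_{ih}+2$. Thus $L_g\ge2$. The lag of $g$ at $k$ is 0 or $L_g$, and it must be 0 because Case 4 is excluded.

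Write $(Z_\alpha,Z_\beta,Z_\gamma)=(a,b,c)$. In period $t$ start $g$, impose $Z_\beta=Z_\gamma$, and reflect in that same period. This gives $Z_\beta=c$ and $Z_\alpha=2c-a$. Start $h$ in period $t+1$ and fix stock $i$ at zero in period $t+1+\ell_{ih}$. Since $g$ has not reached $i$, we get $Z_\gamma=b$.

This round maps the pair $(Z_\alpha-Z_\gamma,\ Z_\beta-Z_\gamma)=(u,v)$ to $-(u+v,\,v)$. Beginning with $(y,q)$, its first entry is $\pm(y+pq)$ after $p$ rounds.

### • *One direction*

Since (I) fails, there are activities $1,2,3$ with $\lambda_1+2\le\lambda_2\le\lambda_3-2$. We use only these, and name each order by its signed level. A positive stock $k$ equals the sum of the orders that have reached it. A negative stock $k'$ equals minus the corresponding sum.

*Case 6. $|\lambda_2|\ge2$.* Reverse the representative if necessary so that $\lambda_2\ge2$. The lags $a,b,c$ of the three activities at $k$ satisfy $a+2\le b\le c-2$.

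In period $\tau$, consider the orders already started that reach $k$ in periods $u+1,\dots,u'$. Their total is observable whenever $u\ge\tau+1+a$. The probe starts activity 1 in period $\tau+1$, fixes $k$ at zero in period $u$, and reads $k$ in period $u'$.

After $y$ has reached $k$, start orders $g_1=q,g_2,\dots,g_{2p}$ of activity 3 in consecutive periods $t+1,\dots,t+2p$. When $g_{r+1}$ is started, in period $\tau$, impose that the total due at $k$ in periods $\tau+c-1$ and $\tau+c$ is zero. Orders of activity 2 started by then arrive earlier, so this says $g_r+g_{r+1}=0$.

For each even $r$, start an order $m_r$ of activity 2 in period $t+r+c-b$. Impose there that the total due in period $t+r+c$ is zero, which says $m_r+g_r=0$. Both kinds of requirement are observable, since $c-2\ge a+1$ and $b-1\ge a+1$. The $g_r$ sum to zero and each $m_r$ equals $q$. The final value of stock $k$ is $y+pq$.

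*A common step.* Now let $|\lambda_2|\le1$. Then $c=\lambda_3$ and $c'=-\lambda_1$ are positive, so both $k$ and $k'$ exist. Reverse the representative if necessary so that $c\ge c'$. Since $c+c'\ge4$, we have $c\ge2$. Activity 1 has lags $0$ at $k$ and $c'$ at $k'$. Activity 3 has lags $c$ at $k$ and $0$ at $k'$.

Say that the state in period $t$ is $(A,g)$ if an order $g$ of activity 3 is started in $t$, while all other orders started so far sum to $A$ and reach $k$ by period $t+c-1$. The initial state is $(y,q)$.

Step U starts orders $h$ of activity 1 and $g'$ of activity 3 in period $\tau=t+c-1$. It fixes $k$ at zero in period $\tau$, which gives $h=-A$. It also imposes $A+g+g'=0$. This is possible because, on an idle continuation, every order except $h$ has reached $k'$ in period $\tau+c'-1$. (If $c'=1$, this stock belongs to the current node.) The orders other than $g'$ sum to $A+g+h=g$ and reach $k$ by period $\tau+1$. Hence

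$$\mathrm U:\ (A,g)\mapsto(g,\,-A-g),$$

and three consecutive U steps restore the state.

*Case 7. $c'\ge2$.* Activity 2 has lag at most $c-2$ at $k$ and at most $c'-2$ at $k'$. Step V is like U, but imposes $g'=h$ in place of $A+g+g'=0$.

Its probe starts activity 2 in period $\tau+1$. It fixes $k$ at zero in period $\tau+c-1$, when only $g'$ is missing there. It reads $k'$ in period $\tau+c'-1$, when only $h$ is missing there. The reading is $\pm(g'-h)$.

Thus V maps $(A,g)$ to $(g,-A)$, and the round U, V maps $(A,g)$ to $-(A+g,\,g)$. One period after the last of $p$ rounds, stock $k$ equals $\pm(y+pq)$.

*Case 8. $c'=1$.* Here $\lambda_2=1$ and $c\ge3$. Step W applies when the orders other than $g$ reach $k$ by period $t+1$, as they do initially and after U.

In period $t+1$ it starts orders $h,e,g'$ of activities $1,2,3$ and fixes both stocks at zero. This gives

$$A+h=0,\qquad A+g+g'+e=0 .$$

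It also imposes $g+g'=0$. The probe starts activity 1 in period $t+2$ and fixes $k$ at zero in that period, when only $g$ and $g'$ are missing. It then waits and reads $k$.

It follows that $h=e=-A$. The orders other than $g'$ sum to $g-A$ and reach $k$ by period $t+c$. The state in period $t+1$ is therefore $-(A-g,\,g)$, and the round W, U, U, U has the same effect. One period after the last of $p$ rounds, stock $k$ equals $\pm(y-pq)$.

The cases are exhaustive, and Proposition 7 is proved. ∎
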